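# Whole-Pixel Attacks on Linear Perception-Based Control Systems: Detectability and Fundamental Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker who can shift camera images by arbitrary real amounts can destabilize an unstable linear plant while remaining $\epsilon$-stealthy from every anomaly detector (AD) for all time. We show that this typically fails when the shifts are whole numbers of pixels, however small a pixel is. We consider linear plants with Gaussian noise that are observable from one real-valued perception output, controllers that keep the attack-free state bounded in mean square, and an AD that knows the control inputs.

Suppose that the unstable eigenvalues avoid a fixed set of Hausdorff dimension zero. Then one AD, with arbitrarily small false alarm probability, almost surely detects every causal whole-pixel attack that makes the state grow exponentially. This holds even if the attacker knows the true state and controls all other sensors. The exceptional set is not explicit, and it cannot be dropped.

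For the same plants, with the camera as the only sensor, we find how long stealthy exponential growth can last as the pixel size $\Delta$ tends to zero. The answer is $\Theta(\Delta^{-2})$ steps for a fixed schedule of shifts and $\Theta(\Delta^{-4})$ for a random schedule. For an attacker who reads the measurements and inputs, it is $\exp(4\pi^2\sigma^2/\Delta^2)$ up to a power of $\Delta$, where $\sigma^2$ is the innovation variance.

## I. Introduction

A controller that takes its state information from a camera can be attacked through its images. Khazraei, Pfister and Pajic [1] modeled such attacks as follows. If $G(x)$ is the image seen in state $x$, the attacker delivers $G(x_t-s_t)$ and adjusts the other sensors to match. The attack is $\epsilon$-stealthy if no AD ever has a detection probability that exceeds its false alarm probability by more than $\epsilon$.

For linear time-invariant (LTI) plants, [1] reaches two conclusions. First, open-loop instability suffices for unbounded impact, with arbitrarily small $\epsilon$ when the perception error vanishes [1, Theorem 5]. Second, runtime information is unnecessary, since the precomputed sequence $s_{t+1}=As_t$ already works.

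Both conclusions require the image $G(x_t-s_t)$ for real $s_t$, and the theory in [1] leaves aside how to compute it. In the lane-keeping experiment of [1], it is obtained by moving the current frame sideways by some pixels. This operation needs no model of the scene and no interpolation, but it confines the injected offset to a lattice $\Delta\mathbb Z$. We ask how far the guarantees of [1] extend to this implementation.

The restriction matters because a whole-pixel shift cannot change the fractional part of the perceived position. Future fractional parts therefore act as a weak but secure sensor of the present state. We show that, for almost every unstable plant in our model, this sensor eventually exposes every destabilizing attack. We also show that the time it takes depends strongly on the attacker's runtime information.

### A. Related Work

Instability as a source of vulnerability to sensor attacks goes back to Mo and Sinopoli [4]. Khazraei and Pajic [2], [3] proved that real-valued attacks on unstable LTI plants can have unbounded impact while being $\epsilon$-stealthy for all time, for every $\epsilon>0$. Bai, Pasqualetti and Gupta [5] proved converse bounds for a weaker notion of stealthiness, based on the Kullback–Leibler (KL) divergence rate. These works allow arbitrary real injections. We know of no earlier converse for lattice-valued ones.

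Dynamic watermarking [6] gives guarantees of the same form as our Theorem 1: an attack that passes certain long-run tests is harmless. Those guarantees rest on a secret excitation, whereas our AD uses no secret.

We borrow several ideas. The $\Delta^{-4}$ scale comes from the mechanism behind the square-root law of covert communication [7]. The near-uniformity of a Gaussian modulo a lattice is the smoothing, or flatness, phenomenon of [8], [9]. Our counting lemma adapts the Erdős–Kahane argument; see [10] for the scalar case, [11] for complex ratios and [12] for real diagonal matrices. Proposition 1 applies classical results of Pisot and Cantor [13]–[15].

### B. Paper Contribution and Organization

There are two main results. Both concern unstable LTI plants whose unstable eigenvalues avoid a set of dimension zero.

- Theorem 1 is an impossibility result for all causal whole-pixel attacks and all pixel sizes.
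- Theorem 2 gives upper and lower bounds on the duration of stealthy growth in camera-only systems, for three levels of attacker information. The bounds match up to constants in two cases and up to a power of $\Delta$ in the third.

Section II collects preliminaries and Section III gives the model. Sections IV and V present the two theorems. Section VI discusses the case studies of [1], and Section VII concludes. The two longer proofs are in the Appendix.

## II. Preliminaries

*Notation.* The spectral radius of $A$ is $\rho(A)$. An eigenvalue is *unstable* if its modulus exceeds one. The closed ball of radius $R$ about zero is $B_R$. The distance from $x\in\mathbb R$ to the nearest integer is $\|x\|_{\mathbb Z}$, and $\mathbb T=\mathbb R/\mathbb Z$. Sequences vanish at negative times. A power series $f(\zeta)=\sum_i f_i\zeta^i$ acts on a sequence $k$ by $(fk)_t=\sum_i f_ik_{t-i}$.

The following facts about total variation ($TV$), KL divergence and $\chi^2$-divergence are standard [16].

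**Lemma 1.**

(a) $2\,TV^2\le KL\le\chi^2$.

(b) Let $Z$ be a standard Gaussian vector or sequence, and let $\mu$ be independent of $Z$ with bounded $\ell^2$ norm. The $\chi^2$-divergence of $Z+\mu$ from $Z$ is $\mathbb E\exp(\mu^\top\mu')-1$, where $\mu'$ is an independent copy of $\mu$.

(c) If $r_0,\dots,r_{t-1}$ are $\mathcal H_t$-measurable for each $t$, then the KL divergence of $(r_t)_{t<T}$ from $\mathcal N(0,\sigma^2I)$ is at most $\sum_{t<T}\mathbb E\,KL\big(\mathrm{Law}(r_t\mid\mathcal H_t)\,\|\,\mathcal N(0,\sigma^2)\big)$.

The next lemma says that a growing integer sequence cannot nearly satisfy a typical real recurrence. It is proved in Appendix A.

**Lemma 2.** There is a set $\mathcal E\subset\mathbb C$ of Hausdorff dimension zero with the following property. Let $A,F\in\mathbb R^{n\times n}$ satisfy $\rho(F)<1<\rho(A)$, and suppose that no unstable eigenvalue of $A$ lies in $\mathcal E$. Put
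$$a(\zeta)=\det(I-\zeta A),\qquad b(\zeta)=\det(I-\zeta F).$$
For every $\kappa>0$ there are $\delta,N>0$ such that, for all large $T$ and every integer sequence $k$ with $\max_{t<T}|k_t|\ge e^{\kappa T}$:

(a) $\sum_{t<T}|(ak)_t|\ge\delta T$;

(b) $\sum_{t<T}|(ak+bm)_t|\ge T(\log T)^{-N}$ for every integer sequence $m$ with $\max_{t<T}|m_t|\le(\log T)^2$.

**Definition 1.** A matrix $A$ is *generic unstable* if $\rho(A)>1$ and none of its unstable eigenvalues lies in $\mathcal E$.

**Remark 1.** Suppose that $A_c$ has an eigenvalue with positive real part. Then $e^{hA_c}$ is generic unstable for all sampling periods $h>0$ outside a set of dimension zero, because $h\mapsto e^{h\lambda}$ is locally bi-Lipschitz for $\lambda\ne0$. However, our set $\mathcal E$ is not explicit, and it contains all algebraic numbers. Corollary 1 and Proposition 1 below have explicit hypotheses.

## III. Modeling Perception-Based Control Under Whole-Pixel Attacks

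### A. Plant and Perception Model

The plant and its sensors are
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=C_Px_t+v_t,\qquad y^s_t=C_sx_t+v^s_t .$$
Here $x_t\in\mathbb R^n$, the scalar $y_t$ is the output of the perception map, and $y_t^s$ collects the physical sensors, if there are any. The noises are mutually independent, i.i.d., centered and Gaussian. The covariance of $w_t$ is $\Sigma_w\succ0$, and the variance of $v_t$ is $\sigma_v^2\ge0$.

In [1] the perception error is a bounded function of the state. The two perception models agree when the error is zero, which is the case of strongest stealthiness in [1, Theorem 5]. All our results include that case.

### B. Control Unit

The input $u_t$ is any measurable function of the data delivered up to time $t$ and of an independent random seed. The AD sees the delivered data and the seed, and therefore knows the inputs.

**Assumption 1.** The pair $(A,C_P)$ is observable, and $\sup_t\mathbb E\|x_t\|^2<\infty$ without attack. The initial state $x_0\sim\mathcal N(0,\Sigma)$ is independent of the noises, where $\Sigma$ is the steady-state error covariance of the Kalman predictor based on $y$.

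This assumption is in force throughout. Put
$$\sigma^2=C_P\Sigma C_P^\top+\sigma_v^2>0,\qquad K=A\Sigma C_P^\top/\sigma^2,\qquad F=A-KC_P .$$
The Riccati equation reads $\Sigma=F\Sigma F^\top+\Sigma_w+\sigma_v^2KK^\top$, so $\rho(F)<1$. With $a(\zeta)=\det(I-\zeta A)$ and $b(\zeta)=\det(I-\zeta F)$, the matrix determinant lemma gives
$$b/a=1+\sum_{i\ge1}h_i\zeta^i,\qquad h_i=C_PA^{i-1}K .$$

From the delivered reading $y^c_t$, the AD computes
$$r_t=y^c_t-C_P\hat x_t,\qquad \hat x_{t+1}=A\hat x_t+Bu_t+Kr_t,\qquad \hat x_0=0 .$$
We write $e_t=x_t-\hat x_t$.

Let $e^0_t$ and $\nu_t$ be the error and the residual of the same filter when it is driven by the true readings $y_t$. They depend only on $x_0$, $w$ and $v$. Each $e^0_t$ has law $\mathcal N(0,\Sigma)$, and the $\nu_t$ are i.i.d. $\mathcal N(0,\sigma^2)$.

Without attack, $x_t$ and $\hat x_t$ are bounded in mean square. By the Borel–Cantelli lemma, both are then $O(t)$ almost surely.

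### C. Attack Modeling

**Definition 2.** A *whole-pixel attack* with pixel size $\Delta>0$ delivers
$$y^c_t=y_t-\Delta k_t,\qquad k_t\in\mathbb Z,$$
and may replace $y_t^s$ by any value. It is *causal* if there is a filtration $(\mathcal F_t)$ such that:

- $x_0$, the controller's seed and all signals with time index less than $t$ are $\mathcal F_t$-measurable;
- $(w_i,v_i)_{i\ge t}$ is independent of $\mathcal F_t$.

A causal attacker may thus know the true state, all noise up to the present, and the controller's seed. The definition presumes that perception commutes with whole-pixel translations, that its output is not itself rounded, and that the field of view is unlimited.

Let $\mathbf P_T$ and $\mathbf Q_T$ be the laws of the AD's data at times $0,\dots,T-1$, without and with the attack.

**Definition 3.** An attack is *$\epsilon$-stealthy* if $TV(\mathbf Q_T,\mathbf P_T)\le\epsilon$ for all $T$, and *strictly stealthy* if this holds with $\epsilon=0$. The plant is *destabilized* on the event $\limsup_t t^{-1}\log\|x_t\|>0$.

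This notion of stealthiness is equivalent to [1, Definition 3]. We measure impact by growth because Gaussian noise alone eventually takes the state out of every ball.

Under a whole-pixel attack,
$$e_{t+1}=Ae_t+w_t-Kr_t,\qquad r_t=C_Pe_t+v_t-\Delta k_t. \tag{1}$$
Put $s_t=e_t-e^0_t$ and $\mu_t=r_t-\nu_t$. Then $s_0=0$ and
$$\mu_t=C_Ps_t-\Delta k_t,\qquad s_{t+1}=As_t-K\mu_t=Fs_t+\Delta Kk_t. \tag{2}$$
Since $C_Ps=-(b/a-1)\mu$, it follows that
$$b\mu=-\Delta\,ak. \tag{3}$$

**Remark 2.** Suppose that all sensors are made to report the state $x_t-\tilde s_t$, where $\tilde s_0=0$. Then $x_t-\tilde s_t$ and the delivered data form an attack-free run with process noise $w_t-(\tilde s_{t+1}-A\tilde s_t)$. The real-valued attack $\tilde s_t=A^{t-1}\tilde s_1$ of [1]–[3] therefore changes only $w_0$. If $\tilde s_1$ is small enough and has an unstable component, this attack is $\epsilon$-stealthy and destabilizes the plant almost surely.

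## IV. Conditions for Stealthy Destabilization

**Theorem 1.** Let $A$ be generic unstable, and let $\Delta,\beta>0$. There is an AD whose probability of ever raising a false alarm is at most $\beta$ and which has the following property. Under every causal whole-pixel attack, almost surely on the event that no alarm is ever raised:

(i) $\|x_t\|$ grows at most polynomially;

(ii) if $A$ is invertible and has no eigenvalue of modulus one, then $T^{-1}\sum_{t<T}e_te_t^\top\to\Sigma$.

In particular, an $\epsilon$-stealthy causal whole-pixel attack destabilizes the plant with probability at most $\epsilon$.

The proof is in Appendix B. In case (ii), an undetected attack cannot even increase the long-run mean-square estimation error.

### A. Fractional Parts as a Secure Sensor

For an integer vector $l=(l_0,\dots,l_J)$, define
$$\psi_l(x)=\exp\Big(\frac{2\pi\mathrm i}{\Delta}\sum_{j=0}^Jl_jC_PA^jx\Big),$$
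$$X_{l,t}=\exp\Big(\frac{2\pi\mathrm i}{\Delta}\sum_{j=0}^Jl_j\Big(r_{t+j}+\sum_{i=1}^jh_ir_{t+j-i}\Big)\Big).$$
The AD can compute $X_{l,t}$ at time $t+J$.

**Lemma 3.** There is $\gamma_l>0$, independent of the attack and of $t$, such that every causal whole-pixel attack satisfies
$$\mathbb E[X_{l,t}\mid\mathcal F_t]=\gamma_l\,\psi_l(e_t).$$

*Proof.* Iterating (1) gives
$$r_{t+j}+\sum_{i=1}^jh_ir_{t+j-i}=C_PA^je_t+\Big(v_{t+j}+\sum_{i=1}^jC_PA^{i-1}w_{t+j-i}\Big)-\Delta k_{t+j}.$$
The last term does not affect $X_{l,t}$. The terms in parentheses are jointly Gaussian, centered and independent of $\mathcal F_t$, while $e_t$ is $\mathcal F_t$-measurable. The characteristic function of a centered Gaussian is positive. ∎

Define the continuous homomorphism
$$\iota:\mathbb R^n\to\mathbb T^{\mathbb N},\qquad \iota(x)=\big(C_PA^jx/\Delta \bmod 1\big)_{j\ge0}.$$
The functions $\psi_l$ are exactly the characters of $\mathbb T^{\mathbb N}$ composed with $\iota$. The kernel $\Lambda$ of $\iota$ satisfies $A\Lambda\subset\Lambda$, and it is discrete by observability. If $\Lambda=\{0\}$, then a law on $\mathbb R^n$ is determined by its image under $\iota$, because $\iota$ is injective and maps compact sets to compact sets.

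**Corollary 1.** Suppose that the characteristic polynomial of $A$ has no nonconstant monic factor with integer coefficients. Then every strictly stealthy causal whole-pixel attack has $e_t\sim\mathcal N(0,\Sigma)$ for all $t$.

*Proof.* The matrix $A$ acts on the lattice $\Lambda$ by an integer matrix, whose characteristic polynomial divides that of $A$. Hence $\Lambda=\{0\}$. By strict stealthiness and Lemma 3, every $\mathbb E\psi_l(e_t)$ has its attack-free value. These values determine the law of $\iota(e_t)$, and so the law of $e_t$. ∎

### B. Exceptional Plants

The exceptional set cannot be removed from Theorem 1. We say that an attack has a *fixed schedule* if $k$ is deterministic. It has a *random schedule* if $k$ is independent of $x_0$, the noises and the controller's seed.

**Proposition 1.** For any $\Delta>0$, the following are equivalent:

(a) some whole-pixel attack with a fixed schedule is $\epsilon$-stealthy for some $\epsilon<1$ and destabilizes the plant almost surely;

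(b) $A$ has an unstable eigenvalue that is an algebraic integer, all of whose conjugates of modulus at least one are eigenvalues of $A$.

If these hold, then for every $\epsilon>0$ some attack with a random schedule is $\epsilon$-stealthy and destabilizes the plant almost surely.

For a scalar plant with $A>1$, condition (b) says that $A$ is a Pisot number. It holds for the golden ratio and fails for $3/2$.

*Proof.* Assume (b). Let $a_0(\zeta)=\prod(1-\lambda'\zeta)$, where $\lambda'$ runs over all roots of the minimal polynomial of that eigenvalue. Let $k$ be the coefficient sequence of $\zeta/a_0$. It is integer-valued, and $\limsup|k_t|^{1/t}>1$. The zeros of $a_0$ in the closed unit disc are simple and are zeros of $a$. Hence $ak$ decays exponentially, and by (3) so does $\mu$.

Put $\tilde s_t=s_t-\mu_tC_P^\top/\|C_P\|^2$. By (2), we have $\tilde s_0=0$ and $C_P\tilde s_t=\Delta k_t$, and $d_t=\tilde s_{t+1}-A\tilde s_t$ decays exponentially. Apply the attack of Remark 2 with this sequence, delayed by an independent time that is uniform on $\{0,\dots,L-1\}$. By Lemma 1(b), the $\chi^2$-divergence of the altered process noise from $w$ is
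$$L^{-2}\sum_{i,j<L}\exp\Big(\sum_td_{t-i}^\top\Sigma_w^{-1}d_{t-j}\Big)-1 .$$
For $L=1$ this is finite, so the total variation is less than one. It tends to zero as $L\to\infty$, because the exponents are bounded and tend to zero as $|i-j|\to\infty$. By absolute continuity, the reported state is $O(t)$ almost surely. The plant is therefore destabilized.

Now assume (a). The residual is $r=\nu+\mu$ with $\mu$ deterministic, so $\epsilon<1$ forces $\mu\in\ell^2$. By (3), $ak\in\ell^2$. Thus $\hat k(\zeta)=\sum k_t\zeta^t$ is a function in the Hardy space $H^2$ divided by $a$, and so it is a quotient of bounded analytic functions on the unit disc.

Cantor's theorem [14] states that such a function is rational if its Taylor coefficients are integers. Fatou's lemma on rational series [15] states that its reduced denominator $a_0$, normalized by $a_0(0)=1$, then has integer coefficients.

If $k$ grew subexponentially, then so would $e=e^0+s$, by (2). Then $\hat x$ would grow exponentially almost surely. That event has attack-free probability zero, which contradicts $\epsilon<1$.

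Hence $a_0(1/\lambda)=0$ for some $|\lambda|>1$. This $\lambda$ is an algebraic integer, and the reciprocals of its conjugates are poles of $\hat k$. The rational function $a\hat k\in H^2$ has no pole in the closed unit disc, so (b) follows. ∎

## V. How Long a Whole-Pixel Attack Can Last

In this section the camera is the only sensor, and the plant and controller do not depend on $\Delta$. Besides fixed and random schedules, we consider *eavesdropping* attacks. In these, $k_t$ is a function of $y_0,\dots,y_t$, of $u_0,\dots,u_{t-1}$ and of an independent private seed.

**Definition 4.** Fix $0<\epsilon<p<1$ and $0<\kappa<\log\rho(A)$. The *lifetime* of a class of attacks is the supremum of the horizons $T$ for which some attack in the class satisfies
$$TV(\mathbf Q_T,\mathbf P_T)\le\epsilon,\qquad \mathbb P\big(\|x_T\|\ge e^{\kappa T}\big)\ge p. \tag{4}$$
The lifetimes of the three classes are denoted by $T_{\rm fix}$, $T_{\rm rand}$ and $T_{\rm eav}$.

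In the terms of [1], condition (4) asks for impact $\alpha=e^{\kappa T}$ at time $\kappa^{-1}\log\alpha$, with stealthiness up to that time. For real-valued shifts the lifetime is infinite.

**Theorem 2.** Let $A$ be generic unstable, and let the camera be the only sensor. There are $c,C>0$ such that, for all sufficiently small $\Delta$,
$$c\Delta^{-2}\le T_{\rm fix}\le C\Delta^{-2},\qquad c\Delta^{-4}\le T_{\rm rand}\le C\Delta^{-4},$$
$$c\,e^{4\pi^2\sigma^2/\Delta^2}\le T_{\rm eav}\le\Delta^{-C}e^{4\pi^2\sigma^2/\Delta^2}.$$
The lower bounds need only $\rho(A)>1$, without genericity.

In the proof, constants may depend on the system, $\epsilon$, $p$ and $\kappa$, but not on $\Delta$, $T$ or the attack. We write $q=e^{-2\pi^2\sigma^2/\Delta^2}$.

### A. Attack Strategies: Proof of the Lower Bounds

The three strategies differ only in how they round. Put $\rho=\rho(A)$, and let $k_0$ be a fixed integer with $k_0\ge1+1/(\rho-1)$. For $t\ge1$, the attacker computes $s_t$ from (2) and sets
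$$k_t=\lfloor C_Ps_t/\Delta\rfloor+I_t,\qquad I_t\in\{0,1\}.$$
Let $\tau_t\in[0,\Delta)$ be the remainder of $C_Ps_t$ modulo $\Delta$. Then $\mu_0=-k_0\Delta$, and $\mu_t=\tau_t-\Delta I_t\in[-\Delta,\Delta]$ for $t\ge1$.

Let $\phi$ be a left eigenvector of $A$ for an eigenvalue $\lambda$ of modulus $\rho$. We have $\phi K\ne0$, since otherwise $\lambda$ would be an eigenvalue of $F$. By (2), for every choice of the $I_t$,
$$|\phi s_T|=|\phi K|\,\rho^{T-1}\Big|\sum_{t<T}\lambda^{-t}\mu_t\Big|\ge|\phi K|\,\rho^{T-1}\Delta. \tag{5}$$

We next bound the terms in Lemma 1(c) for $t\ge1$, conditioning on the past values of $\nu$ and $I$.

**Attack Strategy I: fixed rounding.** Take $I_t=0$. This is a fixed schedule, and each term is at most $\Delta^2/(2\sigma^2)$.

**Attack Strategy II: unbiased rounding.** Take $I_t=1$ with probability $\tau_t/\Delta$. This is a random schedule, and $\mu_t$ has conditional mean zero. Apply Lemma 1(a) and (b), with $e^x\le1+x+x^2$ for $|x|\le1$. Each term is then at most $\Delta^4/\sigma^4$ when $\Delta\le\sigma$.

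**Attack Strategy III: rounding with the innovation.** An eavesdropper can compute $\nu_t$. Let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density, and put
$$\theta(x)=\sum_{j\in\mathbb Z}\varphi(x+j\Delta),\qquad W(x)=\frac1{\theta(x)}\sum_{j\ge0}\varphi(x+j\Delta).$$
The ratio $\varphi(x+j\Delta)/\varphi(x)$ decreases in $x$ for $j>0$ and increases for $j<0$. Hence $W$ is decreasing. Also, $W(x)-W(x+\Delta)=\varphi(x)/\theta(x)$. Take $I_t=1$ with probability
$$\frac{W(\nu_t)-W(\nu_t+\tau_t)}{W(\nu_t)-W(\nu_t+\Delta)}\in[0,1].$$

Write $\tau=\tau_t$. Adding the contributions of $I_t=0$ and $I_t=1$, the conditional density of $r_t=\nu_t+\tau-\Delta I_t$ is
$$\theta(r-\tau)\big[W(r)-W(r-\tau+\Delta)\big]+\theta(r-\tau)\big[W(r-\tau+\Delta)-W(r+\Delta)\big]=\varphi(r)\frac{\theta(r-\tau)}{\theta(r)}.$$
Poisson summation gives $\Delta\theta(x)=1+2\sum_{j\ge1}q^{j^2}\cos(2\pi jx/\Delta)$. For $q\le1/6$ this is within $3q$ of one, so $\theta(r-\tau)/\theta(r)$ is within $12q$ of one. By Lemma 1(a), each term is at most $144q^2$.

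**Completion of the proof.** The term for $t=0$ is $k_0^2\Delta^2/(2\sigma^2)$, which tends to zero. In all three strategies $r$ is independent of the controller's seed, and the AD's data are a fixed function of $r$ and that seed.

Take $T=\lceil c\Delta^{-2}\rceil$, $\lceil c\Delta^{-4}\rceil$ or $\lceil cq^{-2}\rceil$, respectively. For small $c$ and $\Delta$, Lemma 1 gives
$$TV(\mathbf Q_T,\mathbf P_T)\le\min\{\epsilon,(1-p)/2\}.$$
By (5), $\|s_T\|\ge3e^{\kappa T}$ for small $\Delta$. Since $\hat x_T$ is a function of the AD's data, the event $\|\hat x_T\|>e^{\kappa T}$ has probability at most $(1-p)/2+o(1)$. The event $\|e^0_T\|>e^{\kappa T}$ has probability $o(1)$. As $x_T=\hat x_T+e^0_T+s_T$, condition (4) follows. ∎

### B. Detectors: Proof of the Upper Bounds

Let $\eta=(p-\epsilon)/4$ and $\mathcal G=\{\max_{t<T}|k_t|\ge e^{\kappa T/2}\}$. It suffices to find, for each attack and each $T$ above the claimed bound, a test such that
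$$\mathbb P(\text{false alarm})\le\eta,\qquad \mathbb P(\mathcal G\text{ and no alarm under attack})\le\eta. \tag{6}$$

To see this, note that outside $\mathcal G$, (2) and $\rho(F)<1$ give $\|s_T\|\le e^{\kappa T}/3$ for large $T$. Let the test also raise an alarm when $\|\hat x_T\|\ge e^{\kappa T}/3$. If the second condition in (4) holds, then the detection probability is at least $p-\eta-o(1)$, while the false alarm probability is at most $\eta+o(1)$. Their difference exceeds $\epsilon$, which contradicts the first condition.

We use Lemma 2 with $\kappa/2$, and regard $r$ and $\mu$ as vectors in $\mathbb R^T$. On $\mathcal G$, Lemma 2(a), (3) and the Cauchy–Schwarz inequality give
$$\|\mu\|^2\ge c_1\Delta^2T \tag{7}$$
for a constant $c_1>0$.

**Fixed schedules.** Here $\mu$ and $\mathcal G$ are deterministic. If $\mathcal G$ fails, never raise an alarm. Otherwise, raise one when $\mu^\top r\ge\|\mu\|^2/2$. By Chebyshev's inequality, both errors are at most $4\sigma^2/\|\mu\|^2$. By (7), condition (6) holds for $T\ge C\Delta^{-2}$.

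**Random schedules.** Raise an alarm when $\|r\|^2\ge\sigma^2T+c_1\Delta^2T/2$. Given $\mu$, the variable $\|r\|^2$ has mean $\sigma^2T+\|\mu\|^2$ and variance $2\sigma^4T+4\sigma^2\|\mu\|^2$. By (7) and Chebyshev's inequality, both errors are $O(1/(\Delta^4T))$. Thus (6) holds for $T\ge C\Delta^{-4}$.

**Eavesdropping attacks.** Let $\mathcal H_t$ be generated by the two seeds and $\nu_0,\dots,\nu_{t-1}$. By induction, all readings, shifts and inputs before time $t$ are $\mathcal H_t$-measurable, and so is $s_t$. The innovation $\nu_t$ is independent of $\mathcal H_t$, and $\mu_t\equiv C_Ps_t\pmod\Delta$. Therefore
$$\mathbb E[\cos(2\pi r_t/\Delta)\mid\mathcal H_t]=q\cos(2\pi\mu_t/\Delta).$$

Put $L=(2/\eta)^{1/2}$, and raise an alarm if
$$\max_{t<T}|r_t|>2\sigma\sqrt{\log T}\qquad\text{or}\qquad\sum_{t<T}\big(q-\cos(2\pi r_t/\Delta)\big)>L\sqrt T .$$
The martingale $\sum_{t<T}\big(\cos(2\pi r_t/\Delta)-q\cos(2\pi\mu_t/\Delta)\big)$ has variance at most $T$. Outside an event of probability at most $L^{-2}+2/T\le\eta$, it is at most $L\sqrt T$ in absolute value and $\max_{t<T}|\nu_t|\le2\sigma\sqrt{\log T}$. Taking $\mu=0$ proves the false alarm bound.

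Under attack, and outside the same event, the absence of an alarm implies
$$\max_{t<T}|\mu_t|\le4\sigma\sqrt{\log T},\qquad q\sum_{t<T}\big(1-\cos(2\pi\mu_t/\Delta)\big)\le2L\sqrt T .$$
Write $\mu_t/\Delta=m_t+f_t$, with $m_t\in\mathbb Z$ and $|f_t|\le1/2$. For $T\ge q^{-2}$ we have $\sigma/\Delta\le\sqrt{\log T}/(2\pi)$, so $|m_t|\le(\log T)^2$.

Since $1-\cos2\pi f_t\ge8f_t^2$, we get $\sum_{t<T}f_t^2\le L\sqrt T/(4q)$. By (3), $ak+bm=-bf$. On $\mathcal G$, Lemma 2(b) and the Cauchy–Schwarz inequality now give
$$T(\log T)^{-N}\le\sum_{t<T}|(bf)_t|=O\big(T^{3/4}q^{-1/2}\big).$$
Thus $T(\log T)^{-4N}=O(q^{-2})$. For small $\Delta$, this is false for every $T\ge\Delta^{-8N-1}q^{-2}$. Hence (6) holds for all such $T$, and Theorem 2 is proved. ∎

## VI. Case Studies

The following observations are analytical.

### A. Inverted Pendulum

The linearization of the pendulum in [1] has one positive and one negative continuous-time eigenvalue, and it is observable from the angle. Suppose that the perceived angle can be shifted only by multiples of a fixed step. By Remark 1, both parts of Theorem 1 apply to the linearized model for all sampling periods outside a set of dimension zero.

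Theorem 2 suggests when such protection is useful in practice. The factor $e^{4\pi^2\sigma^2/\Delta^2}$ is about $12$ for $\sigma=\Delta/4$, about $2\times10^4$ for $\sigma=\Delta/2$, and about $10^{17}$ for $\sigma=\Delta$. These values omit the other factors in the theorem. They indicate that timely detection of an eavesdropper needs prediction that is accurate to a fraction of a pixel.

### B. Autonomous Vehicle

The linearized lateral dynamics in [1] have $a(\zeta)=(1-\zeta)^2$. Thus $\rho(A)=1$, and Theorems 1 and 2 do not apply.

Equation (3) still holds. A fixed schedule with $\epsilon<1$ must have $ak\in\ell^2$, so the integer sequence $ak$ must eventually vanish. The image must therefore eventually drift by a constant whole number of pixels per frame. The construction in Proposition 1 shows that $k_t=t$ does achieve $\epsilon<1$. Rounding a drift with a non-integer slope does not.

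## VII. Conclusion

For generic unstable LTI plants with Gaussian noise, the all-time stealthiness guarantee of [1] cannot be extended from real-valued to whole-pixel shifts, even with full knowledge of the state. In camera-only systems, what remains is a finite lifetime. It is polynomial in $1/\Delta$ without runtime information and exponential in $1/\Delta^2$ with eavesdropping.

The results do not cover attackers who can render exact sub-pixel views or substitute other frames. Theorem 1 gives no bound on the detection delay, and Theorem 2 does not cover attackers who know more about the state than the camera reveals. We have also not identified the smallest exceptional set for which Theorem 1 holds.

## Appendix

### A. Proof of Lemma 2

For an integer $M\ge1$, let $\mathcal P_M$ be the compact set of real polynomials $\prod_{i=1}^M(1-\lambda_i\zeta)$ with $|\lambda_i|\le M$. We call the $\lambda_i$ the *modes* of the polynomial; they may be zero or complex. The absolute values of the coefficients sum to at most $C_M=(1+M)^M$. In Steps 1–3, implied constants depend only on $M$, and $T$ is large in terms of $M$.

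**Step 1: a growing sequence locates a mode.** Let $f,f'\in\mathcal P_M$. Suppose that $\max_{t<T}|k_t|\ge e^{T/M}$, and that $|(fk)_t|$ and $|(f'k)_t|$ are at most $T^2$ for $t<T$. We claim that some mode of $f$ of modulus greater than one is within
$$\varepsilon_T=e^{-T/(2M^3)}$$
of a mode of $f'$.

Write $f=f_uf_s$, where $f_u$ contains the modes of modulus greater than $e^{1/(4M)}$. Factor $f'$ in the same way. The first $T$ coefficients of $1/f_s$ are at most $T^Me^{T/(4M)}$ in absolute value. Hence
$$|(f_uk)_t|\le T^{M+3}e^{T/(4M)}\qquad(t<T),$$
and the same holds for $f'_u$. In particular, neither $f_u$ nor $f'_u$ is constant.

The resultant of $f_u$ and $f'_u$ is $R=\pm\prod(\lambda_i-\lambda'_j)$, where the product runs over their modes. It can be written as $R=gf_u+g'f'_u$, with polynomials $g,g'$ of bounded degree and bounded coefficients. Applying this identity to $k$ gives
$$|R|\,e^{T/M}=O\big(T^{M+3}e^{T/(4M)}\big).$$
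So $|R|\le e^{-T/(2M)}$. The product has at most $M^2$ factors, which proves the claim.

**Step 2: counting for part (a).** For each $k\in\mathbb Z^T$, choose a *witness* $f\in\mathcal P_M$ that minimizes $\sum_{t<T}|(fk)_t|$, and put $d=fk$. Let $\mathcal K_T(\delta)$ be the set of $k$ for which the minimum is at most $\delta T$.

Give each such $k$ the profile
$$n_t=\Big\lfloor2C_M\max_{0\le i\le M}|d_{t-i}|\Big\rfloor\qquad(t<T).$$
Its sum is at most $\delta'T$, where $\delta'=2C_M(M+1)\delta$. The number of profiles is therefore at most
$$\binom{T+\lfloor\delta'T\rfloor}{T}\le\big(e(1+1/\delta')\big)^{\delta'T}.$$

Suppose that $k$ and $k'$ have the same profile and agree before time $t$. Then
$$k_t-k'_t=\big(ff'(k-k')\big)_t=(f'd-fd')_t .$$
This is an integer of absolute value less than $n_t+1$. So, given the profile and the past, $k_t$ has at most $n_t+1$ possible values. Each profile thus belongs to at most $\prod(1+n_t)\le e^{\delta'T}$ sequences. It follows that $|\mathcal K_T(\delta)|\le e^{\omega(\delta)T}$, where $\omega(\delta)\to0$ as $\delta\to0$.

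Let $U_T(M,\delta)$ be the union of the closed discs of radius $\varepsilon_T$ about the modes of the witnesses of all $k\in\mathcal K_T(\delta)$. These sets increase with $\delta$. The series $\sum_Te^{\omega(\delta)T}\varepsilon_T^{\,s}$ converges for $s>2M^3\omega(\delta)$, so $\limsup_TU_T(M,\delta)$ has dimension at most $2M^3\omega(\delta)$. Therefore
$$\mathcal E_1=\bigcup_M\ \bigcap_{0<\delta<1}\limsup_TU_T(M,\delta)$$
has dimension zero.

**Step 3: counting for part (b).** Call $(f,g)\in\mathcal P_M^2$ *$M$-admissible* if the coefficients of $g/f=1+\sum h_i\zeta^i$ satisfy
$$\max_{1\le i\le2M}\|Dh_i\|_{\mathbb Z}\ge(2D)^{-M}\qquad\text{for all integers }D\ge1. \tag{8}$$
Put $\ell=\log T$ and $N=(2M+1)^2$. Let $\mathcal K'_T$ be the set of pairs $(k,m)\in\mathbb Z^T\times\mathbb Z^T$ such that $|m_t|\le\ell^2$ and, for some admissible witness $(f,g)$,
$$d=fk+gm\qquad\text{satisfies}\qquad\sum_{t<T}|d_t|\le T\ell^{-N}.$$
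Fix one witness for each pair. We show that $|\mathcal K'_T|=e^{O(T/\ell)}$.

Call a time $t$ *bad* if $t\ge T-2M$, or if $|d_i|>\ell^{2-N}$ for some $i\in[t-M,t+2M]$. There are $O(T/\ell^2)$ bad times, and so there are $e^{O(T/\ell)}$ possible sets of bad times. Also partition the coefficient space of the witnesses into $T^{O(1)}$ cubes of side $1/T$.

Take two pairs $(k,m)$ and $(k',m')$ that have the same bad times and the same cube, and that agree before time $t$. Put $\bar k=k-k'$, $\bar m=m-m'$ and $z=\bar k+(g/f)\bar m$. Then $z$ vanishes before $t$, and
$$ff'z=f'd-fd'-(f'g-fg')m'. \tag{9}$$
The last term is $O(\ell^2/T)$.

If $t$ is bad, then (9) gives $\bar k_t+\bar m_t=O(T)$. So there are $O(T^2)$ possible values of $(k_t,m_t)$.

If $t$ is not bad, the right side of (9) is $O(\ell^{2-N})$ on $[t,t+2M]$. Solving (9) forward from time $t$ gives
$$\bar k_{t+i}+\bar m_{t+i}+\sum_{j=1}^ih_j\bar m_{t+i-j}=O(\ell^{2-N}),\qquad0\le i\le2M. \tag{10}$$
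The case $i=0$ gives $\bar k_t=-\bar m_t$, since both are integers. For $i\ge1$, multiply (10) by $\bar m_t^{\,i-1}$, reduce modulo one, and use $|\bar m_j|\le2\ell^2$ for all $j$. Induction on $i$ yields
$$\|\bar m_t^{\,i}h_i\|_{\mathbb Z}=O(\ell^{2i-N}).$$

If $\bar m_t\ne0$, take $D=\bar m_t^{\,2M}$. The left side of (8) is then $O(\ell^{4M-N})=O(\ell^{-4M^2-1})$. The right side is at least a constant times $\ell^{-4M^2}$, which is a contradiction. So $\bar m_t=\bar k_t=0$, and the continuation at time $t$ is unique. This proves the count.

Let $U'_T(M)$ be the union of the closed discs of radius $\varepsilon_T$ about the modes of $f$, over the witnesses of all pairs in $\mathcal K'_T$. As in Step 2, the set $\mathcal E_2=\bigcup_M\limsup_TU'_T(M)$ has dimension zero.

**Step 4: admissibility.** Let $\mathcal E_3$ be the set of $\lambda\in\mathbb C$ for which there is a degree bound $n_0$ with the following property. For every $\tau>0$ there are an integer $H\ge2$ and a nonzero integer polynomial $\Pi$, of degree at most $n_0$ and with coefficients bounded by $H$, such that $|\Pi(\lambda)|\le H^{-\tau}$.

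Such a $\lambda$ lies within $H^{-\tau/n_0}$ of a root of $\Pi$. For each $s>0$,
$$\sum_{H\ge2}n_0(2H+1)^{n_0+1}H^{-s\tau/n_0}\to0\qquad(\tau\to\infty).$$
Hence $\mathcal E_3$ has dimension zero.

Suppose that $A$ has an unstable eigenvalue $\lambda\notin\mathcal E_3$. We show that $(a,b)$ is $M$-admissible for all large $M$. Let $h_i$ be the coefficients of $b/a$. The function
$$\sum_{i\ge1}h_iz^{-i}=\frac{\det(zI-F)}{\det(zI-A)}-1$$
has a pole at $\lambda$, because $\rho(F)<1$. Let $n_0\le n$ be its degree, and form the $n_0\times n_0$ Hankel matrices $H_0=(h_{i+j-1})$ and $H_1=(h_{i+j})$. Factoring them through a minimal realization shows that $\det H_0\ne0$ and $\det(\lambda H_0-H_1)=0$.

Suppose that (8) fails for some large $M$ and some $D$. Round the entries of $DH_0$ and $DH_1$ to obtain integer matrices $G_0$ and $G_1$, and put $\Pi(z)=\det(zG_0-G_1)$. The coefficients of $\Pi$ differ from those of $D^{n_0}\det(zH_0-H_1)$ by $O(D^{n_0}(2D)^{-M})$, uniformly in $M$ and $D$.

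Thus $\Pi\ne0$. Moreover, for an integer $C$ independent of $M$ and $D$, the coefficients of $\Pi$ are bounded by $H=(2D)^C$, and $|\Pi(\lambda)|\le H^{1-M/C}$. Since $\lambda\notin\mathcal E_3$, this cannot happen for arbitrarily large $M$.

**Step 5: conclusion.** Put $\mathcal E=\mathcal E_1\cup\mathcal E_2\cup\mathcal E_3$. Given $A$, $F$ and $\kappa$, choose $M\ge\max\{n,\rho(A),1/\kappa\}$ such that $(a,b)$ is $M$-admissible.

The finitely many unstable eigenvalues of $A$ avoid $\mathcal E_1\cup\mathcal E_2$. So, for some $\delta\in(0,1)$ and all large $T$, none of them lies in $U_T(M,\delta)\cup U'_T(M)$.

If $k$ violated (a), it would belong to $\mathcal K_T(\delta)$. Step 1, applied to $a$ and the witness of $k$, would place an unstable eigenvalue in $U_T(M,\delta)$.

If $(k,m)$ violated (b), it would belong to $\mathcal K'_T$, with some witness $(f,g)$. Both $ak$ and $fk$ would be bounded by $T^2$ before time $T$. Step 1 would then place an unstable eigenvalue in $U'_T(M)$. Both conclusions are impossible. ∎

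### B. Proof of Theorem 1

**Step 1: the detector.** Let $Z\sim\mathcal N(0,\Sigma)$. Consider the countably many statistics
$$\sup_t\frac{\|\hat x_t\|}{t+1},\qquad\sup_T\frac1T\sum_{t<T}r_t^4,\qquad\sup_TT^{-2/3}\Big|\sum_{t<T}\big(X_{l,t}-\gamma_l\mathbb E\psi_l(Z)\big)\Big|,$$
with one statistic of the third kind for each integer vector $l=(l_0,\dots,l_J)$.

Without attack, all of them are finite almost surely. For the first kind this was noted in Section III-B, and for the second it follows from the strong law of large numbers. For the third kind, the summands are bounded, are centered by Lemma 3, and are independent along each residue class modulo $J+1$. Hoeffding's inequality and the Borel–Cantelli lemma therefore apply.

Enumerate the statistics, and give the $i$th one a threshold that it exceeds with attack-free probability at most $\beta2^{-i}$. At time $t$, the AD evaluates the first $t$ statistics on the data received so far. It raises a permanent alarm if any threshold is exceeded. The probability of ever raising a false alarm is at most $\beta$.

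**Step 2: consequences of no alarm.** Fix a causal attack. By Lemma 3, the variables $X_{l,t}-\gamma_l\psi_l(e_t)$ are bounded martingale differences along each residue class modulo $J+1$. Their averages tend to zero almost surely.

Since $\gamma_l>0$, almost surely on the no-alarm event we have
$$\frac1T\sum_{t<T}\psi_l(e_t)\to\mathbb E\psi_l(Z)\qquad\text{for every }l.$$
By the Stone–Weierstrass theorem,
$$\text{the empirical law of }(\iota(e_t))_{t<T}\text{ converges weakly to the law of }\iota(Z). \tag{11}$$
Put $\xi_t=e_{t+1}-Ae_t=w_t-Kr_t$. Almost surely on the same event,
$$\sup_T\frac1T\sum_{t<T}\|\xi_t\|^4<\infty. \tag{12}$$
Fix a no-alarm sample path that satisfies (11) and (12). The rest of the argument is deterministic.

**Step 3: extracting an integer sequence.** Let $R\ge2$. In this step, implied constants may depend on the path but not on $R$.

Let $S$ be the left shift on $\mathbb T^{\mathbb N}$, so that $\iota(Ax)=S\iota(x)$. The set
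$$\{x:\ \|x\|\le(2+\|A\|)R,\ \ \mathrm{dist}(x,\Lambda)\ge1/R\}$$
is compact, and its image under $\iota$ does not contain zero. Choose an open neighborhood $U$ of zero such that $U-SU$ misses this image, and such that the initial coordinate of every point of $U$ is within $1/R$ of zero.

Call $t$ *matched* if $\iota(e_t)$ lies in the open set $\iota(B_R)+U$. In that case choose $g_t\in B_R$ with $\iota(e_t-g_t)\in U$. Otherwise put $g_t=0$. By (11), the unmatched times have upper density at most $\mathbb P(\|Z\|>R)=O(R^{-4})$.

Call $t$ *regular* if $t$ and $t+1$ are matched and $\|\xi_t\|\le R$. By (12), the irregular times have upper density $O(R^{-4})$. Put
$$\xi'_t=\xi_t-g_{t+1}+Ag_t=(e_{t+1}-g_{t+1})-A(e_t-g_t).$$
At a regular time, $\|\xi'_t\|\le(2+\|A\|)R$ and $\iota(\xi'_t)\in U-SU$. Hence there is $\eta_t\in\Lambda$ with $\|\xi'_t-\eta_t\|<1/R$. At irregular times put $\eta_t=0$. Define
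$$f_0=0,\qquad f_{t+1}=Af_t+\eta_t\in\Lambda,\qquad\tilde e_t=e_t-g_t-f_t .$$

Then $\tilde e_{t+1}-A\tilde e_t=\xi'_t-\eta_t$. By (12) and Hölder's inequality, the irregular times contribute $O(R^{-3})$ to the long-run average of its norm. At matched times, $\|C_P\tilde e_t/\Delta\|_{\mathbb Z}\le1/R$. Therefore
$$\limsup_T\frac1T\sum_{t<T}\Big(\|\tilde e_{t+1}-A\tilde e_t\|+\|C_P\tilde e_t/\Delta\|_{\mathbb Z}\Big)=O(1/R).$$

Let $j_t$ be an integer nearest to $C_P\tilde e_t/\Delta$. The polynomial identity $a(\zeta)I=\mathrm{adj}(I-\zeta A)(I-\zeta A)$ now gives
$$\limsup_T\frac1T\sum_{t<T}|(aj)_t|=O(1/R). \tag{13}$$

**Step 4: subexponential growth.** We first show that no $x\in\Lambda$ has an unstable component. The sequence $(C_PA^tx/\Delta)_{t\ge0}$ is integer-valued, and applying $a$ to it gives a finitely supported sequence. By Lemma 2(a), it grows subexponentially. By observability, so does $A^tx$, which proves the claim. For fixed $R$ the $\eta_t$ are bounded, so $f_t$ grows at most polynomially.

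Now fix $\kappa>0$, and take $\delta$ from Lemma 2. Choose $R$ so large that the left side of (13) is less than $\delta$. Lemma 2(a) gives $j_t=O(e^{\kappa t})$, and hence $C_P\tilde e_t=O(e^{\kappa t})$. Since $\tilde e_{t+1}-A\tilde e_t=O(t)$, observability gives $\tilde e_t=O(e^{\kappa t})$. Thus $e_t=O(e^{\kappa t})$ for every $\kappa>0$.

**Step 5: conclusion.** Let the superscript $u$ denote the unstable spectral component, and let $A_u$ be the restriction of $A$ to the unstable subspace. By Step 4, the recursion for $e_t^u$ can be solved backward:
$$e^u_t=-\sum_{i\ge0}A_u^{-i-1}\xi^u_{t+i}. \tag{14}$$
By (12), $\xi_t=O(t^{1/4})$, so $e_t^u$ is polynomially bounded. The remaining component of $e_t$ is polynomially bounded by forward iteration. Since $\hat x_t=O(t)$ when there is no alarm, (i) follows.

Assume the hypotheses of (ii). Every $x\in\Lambda$ then lies in the stable subspace. The integers $C_PA^tx/\Delta$ tend to zero, so they eventually vanish. Observability and invertibility give $x=0$, and hence $\Lambda=\{0\}$.

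By (14) and the corresponding forward formula, $e_t$ is a combination of the $\xi_i$ with weights that decay exponentially in $|t-i|$, plus a decaying initial term. Jensen's inequality and (12) give
$$\sup_T\frac1T\sum_{t<T}\|e_t\|^4<\infty .$$
The empirical laws of $e_t$ are therefore tight. By (11) and the injectivity of $\iota$, their only limit point is $\mathcal N(0,\Sigma)$. The fourth-moment bound then gives convergence of the second moments, which is (ii).

Finally, an $\epsilon$-stealthy attack triggers this AD with probability at most $\beta+\epsilon$. By (i), it destabilizes the plant with probability at most $\beta+\epsilon$. Letting $\beta\to0$ completes the proof. ∎
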